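# Random Forest Prediction Intervals: A Short Proof of Asymptotic Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

The out-of-bag errors of a random forest yield a prediction interval at almost no extra cost. Zhang, Zimmerman, Nettleton and Nordman showed that, for a consistent forest and a continuous error distribution, the coverage of this interval given the training data converges in probability to the nominal level. This paper gives a short, elementary proof under the same conditions. The rank of a new prediction error among the out-of-bag errors is an average of identically distributed comparisons, so it is enough to check that a single comparison is asymptotically correct. The proof needs no uniform convergence of distribution functions, no convergence of quantiles, and no covariance calculation for the out-of-bag errors. It also gives the other three coverage types and applies to the symmetric interval.

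**Keywords:** conditional coverage; conformal inference; out-of-bag prediction errors; probability integral transform; ranks.

## 1 Introduction

Random forests (Breiman, 2001) are a standard tool for regression, and they come with a built-in record of their own accuracy. Each training case is missed by some of the bootstrap samples, and the trees grown from those samples give an out-of-bag (OOB) prediction of its response. Johansson et al. (2014) and Zhang et al. (2020) used the errors of these predictions to build prediction intervals.

Formally, let $\mathcal C_n=\{(\boldsymbol X_i,Y_i)\}_{i=1}^n$ be a training set in $\mathbb R^p\times\mathbb R$, let $(\boldsymbol X,Y)$ be a new case, and let $\mathcal I_\alpha(\boldsymbol X,\mathcal C_n)$ be the OOB interval with nominal level $1-\alpha$. The main theorem of Zhang et al. (2020) states that, under four regularity conditions, $\mathbb P[Y\in\mathcal I_\alpha(\boldsymbol X,\mathcal C_n)\mid\mathcal C_n]$ converges in probability to $1-\alpha$.

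A proof has two obstacles to overcome: the OOB errors are dependent, and the interval endpoints are random. The original proof handles the first with a covariance calculation. It handles the second with two uniform convergence results and an analysis of empirical quantiles.

In contrast, the proof given here compares the new prediction error with one OOB error. With probability tending to one, these two errors fall in the same order as the corresponding true errors. Linearity of expectation, which is unaffected by dependence, carries this fact over to the rank of the new error. The rank determines coverage through fixed cutoffs, so the random endpoints never have to be studied.

The plan of approximating a rank by a uniform variable comes from conformal inference, in particular from Chernozhukov et al. (2018, 2021). They obtain the approximation from uniform convergence of an empirical distribution function. The contribution here is to replace that step by the single comparison, which is inequality (S.3) below.

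Section 2 defines the intervals, and Section 3 states the results. Section 4 compares the proof with earlier arguments, and Section 5 closes with some remarks. Complete proofs appear in the Supplemental Materials, which follow the references.

## 2 Constructing Random Forest Prediction Intervals

### 2.1 The Random Forest Algorithm

A random forest grows a randomized regression tree on each of $B$ bootstrap samples from $\mathcal C_n$. Averaging all the trees gives the predictor $\widehat m_n$. Averaging those whose samples omit case $i$ gives the OOB predictor $\widehat m_{n,(i)}$, with a fixed default value if there are none. The number $B$ may depend on the training set.

Only two features of this construction matter below, and the original proof uses both. First, the forest is built from $\mathcal C_n$ and auxiliary randomness, which together are independent of the new case. Second, the construction treats the labels $1,\ldots,n$ symmetrically.

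### 2.2 Out-of-bag Prediction Intervals

Denote the new prediction error and the OOB prediction errors by
$$D\equiv Y-\widehat m_n(\boldsymbol X),\qquad D_i\equiv Y_i-\widehat m_{n,(i)}(\boldsymbol X_i),\quad i=1,\ldots,n,$$
suppressing their dependence on $n$. For $\gamma\in(0,1)$, let $D_{[n,\gamma]}$ be the $\lceil n\gamma\rceil$th smallest of $D_1,\ldots,D_n$. This is the empirical quantile used by Zhang et al. (2020), whose interval is
$$\mathcal I_\alpha(\boldsymbol X,\mathcal C_n)\equiv\left[\widehat m_n(\boldsymbol X)+D_{[n,\alpha/2]},\ \widehat m_n(\boldsymbol X)+D_{[n,1-\alpha/2]}\right].\tag{1}$$
Their numerical work uses a symmetric version. It is the closed interval centered at $\widehat m_n(\boldsymbol X)$ whose half-width is the $1-\alpha$ empirical quantile of $|D_1|,\ldots,|D_n|$.

## 3 Asymptotic Properties of OOB Prediction Intervals

The regularity conditions are those of Zhang et al. (2020):

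**(c.1)** The cases $(\boldsymbol X,Y),(\boldsymbol X_1,Y_1),\ldots,(\boldsymbol X_n,Y_n)$ are independent and identically distributed (iid).

**(c.2)** $Y=m(\boldsymbol X)+e$ for some function $m$, where $e$ has mean zero and is independent of $\boldsymbol X$.

**(c.3)** The cumulative distribution function (cdf) $F$ of $e$ is continuous.

**(c.4)** As $n\to\infty$, $\widehat m_n(\boldsymbol X)\xrightarrow{P}m(\boldsymbol X)$ and $\widehat m_{n,(1)}(\boldsymbol X_1)\xrightarrow{P}m(\boldsymbol X_1)$.

Those authors distinguish four types of coverage probability:

- Type I: unconditional;
- Type II: conditional on $\mathcal C_n$;
- Type III: conditional on $\boldsymbol X=\boldsymbol x$; and
- Type IV: conditional on both $\mathcal C_n$ and $\boldsymbol X=\boldsymbol x$.

The next four results are theirs and keep their numbering.

**Theorem 1** *If (c.1)–(c.4) hold, then for every $\alpha\in(0,1)$,*
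$$\mathbb P\left[Y\in\mathcal I_\alpha(\boldsymbol X,\mathcal C_n)\mid\mathcal C_n\right]\xrightarrow{P}1-\alpha\quad\text{as }n\to\infty.\tag{2}$$

Theorem 1, on Type II coverage, is the main result. The cdf $F$ may have flat stretches and need not have a density, the OOB errors may be tied, and no rate is required in (c.4). Averaging over training sets gives Type I coverage.

**Corollary 1** *In the setting of Theorem 1,*
$$\mathbb P\left[Y\in\mathcal I_\alpha(\boldsymbol X,\mathcal C_n)\right]\to1-\alpha\quad\text{as }n\to\infty.\tag{3}$$

For the remaining two types, conditioning on $\boldsymbol X=\boldsymbol x$ has the meaning supplied by (c.2): the new case is $(\boldsymbol x,m(\boldsymbol x)+e)$.

**Theorem 2** *If (c.1)–(c.4) hold and $\widehat m_n(\boldsymbol x)\xrightarrow{P}m(\boldsymbol x)$ at a fixed $\boldsymbol x\in\mathbb R^p$, then for every $\alpha\in(0,1)$,*
$$\mathbb P\left[Y\in\mathcal I_\alpha(\boldsymbol x,\mathcal C_n)\mid\mathcal C_n,\boldsymbol X=\boldsymbol x\right]\xrightarrow{P}1-\alpha\quad\text{as }n\to\infty.\tag{4}$$

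Theorem 2 gives Type IV coverage, and averaging again gives Type III coverage.

**Corollary 2** *In the setting of Theorem 2,*
$$\mathbb P\left[Y\in\mathcal I_\alpha(\boldsymbol x,\mathcal C_n)\mid\boldsymbol X=\boldsymbol x\right]\to1-\alpha\quad\text{as }n\to\infty.\tag{5}$$

Zhang et al. (2020) state their results for interval (1) only. The same proof also covers the symmetric version.

**Corollary 3** *The four results above hold for the symmetric interval, whether or not the distribution of $e$ is symmetric.*

## 4 Alternative Proofs of Coverage

This section describes the closest earlier arguments and identifies the steps that the present proof removes.

### 4.1 Uniform Convergence of Error Distributions

Zhang et al. (2020) rely on two lemmas. The first shows that the empirical cdf of the OOB errors converges uniformly to $F$, using a joint limit for $(D_1,D_2)$, a covariance calculation, and Pólya's theorem. A further argument, which allows for flat stretches of $F$, gives $F(D_{[n,\gamma]})\xrightarrow{P}\gamma$. The second lemma shows that the conditional cdf of $D$ given $\mathcal C_n$ also converges uniformly to $F$, using weak convergence along subsequences.

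The present proof neither invokes nor re-derives either lemma. It never considers two OOB errors jointly, and it conditions on $\mathcal C_n$ only in its last line.

### 4.2 Conformal p-values

Chernozhukov et al. (2018, proof of Theorem 2; 2021, Lemma 1) show that a conformal p-value computed from estimated scores is close to a uniform variable computed from the true score. The 2021 paper deduces coverage conditional on the new predictor. This is the closest precedent, and the present proof shares its outline.

To approximate the p-value, they assume a Lipschitz cdf for the true score and uniform convergence of the corresponding empirical cdf. They split the sample into well and poorly estimated scores, bound the distance between cdfs over all thresholds, and then evaluate at the new score. Their argument allows dependent data. It could be adapted to Theorem 1 by first transforming the errors by $F$, but it would still need the Glivenko–Cantelli theorem, the splitting, and the uniform bound. Inequality (S.3) replaces all three by taking an expectation directly at the random threshold $D$.

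Related ideas appear elsewhere in conformal inference. Pairwise comparisons of residuals underlie the jackknife+ analysis of Barber et al. (2021). Bian and Barber (2023) use oracle p-values to bound training-conditional coverage, and Lei (2025, Section 5.5) analyzes the cross-conformal p-value as a cross-validation statistic.

### 4.3 Algorithmic Stability

Steinberger and Leeb (2023) and Amann et al. (2023) establish training-conditional coverage of leave-one-out intervals for stable algorithms. They do so by controlling a distance between the empirical distribution of the residuals and the conditional distribution of the prediction error. Wang et al. (2023) prove stability of random forests under a tail condition and obtain marginal coverage results for OOB intervals. These results allow inconsistent predictors, and their proofs require stability estimates that are unnecessary under (c.4).

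## 5 Concluding Remarks

The proof explains why the four coverage types have the same limit. Outside an event of vanishing probability, the OOB interval covers $Y$ exactly when $F(e)$ lies between $\alpha/2$ and $1-\alpha/2$. This event depends on the new error alone, so conditioning on the training data or the new predictor leaves its probability unchanged. For the same reason, (2) and (4) remain true if one also conditions on the randomness used to grow the forest.

Consistency of the forest remains a hypothesis, as in the original theorem. It is used once, to order a single pair of errors correctly.

---

# Supplemental Materials

## S.1 Proofs of Main Results

Let $I(\cdot)$ denote the indicator function. One standard fact is used twice: if $Z_n\xrightarrow{P}Z$ and $\mathbb P(Z=c)=0$, then
$$\mathbb P\{\operatorname{sign}(Z_n-c)\ne\operatorname{sign}(Z-c)\}\to0.\tag{S.1}$$
Indeed, for any $\eta>0$ this probability is at most $\mathbb P(|Z_n-Z|>\eta)+\mathbb P(|Z-c|\le\eta)$. Let $n\to\infty$ and then $\eta\downarrow0$.

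**Proofs of Theorem 1 and Corollary 1.** Put $e_i\equiv Y_i-m(\boldsymbol X_i)$ and $U\equiv F(e)$. The errors $e,e_1,\ldots,e_n$ are iid with continuous cdf $F$, so $\mathbb P(e_1=e)=0$ and $U$ is uniform on $(0,1)$.

*Step 1: Coverage is determined by the rank.* Define
$$R_n\equiv\frac1n\sum_{i=1}^nI(D_i\le D),\qquad R_n^-\equiv\frac1n\sum_{i=1}^nI(D_i<D).$$
By counting, $D_{[n,\gamma]}\le D$ if and only if $R_n\ge\gamma$, and $D_{[n,\gamma]}<D$ if and only if $R_n^-\ge\gamma$. The coverage event is therefore
$$A_n\equiv\{Y\in\mathcal I_\alpha(\boldsymbol X,\mathcal C_n)\}=\{R_n\ge\alpha/2,\ R_n^-<1-\alpha/2\}.\tag{S.2}$$

*Step 2: The rank converges to $U$.* By (c.1) and the symmetry of the forest, the distribution of $(D_i,e_i,D,e)$ does not depend on $i$. The triangle inequality then gives
$$\mathbb E|R_n-U|\ \le\ \mathbb E\big|I(D_1\le D)-I(e_1\le e)\big|\ +\ \mathbb E\Big|\frac1n\sum_{i=1}^nI(e_i\le e)-U\Big|.\tag{S.3}$$
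Condition (c.4) gives $D_1-D\xrightarrow{P}e_1-e$, so the first term tends to zero by (S.1) with $c=0$. Given $e$, the sum in the second term is binomial with parameters $n$ and $U$, so that term is at most $1/(2\sqrt n)$. Hence $R_n\xrightarrow{P}U$. The same lines with strict inequalities in the indicators give $R_n^-\xrightarrow{P}U$.

*Step 3: The limit is independent of the training data.* Let $A\equiv\{\alpha/2\le U<1-\alpha/2\}$. Apply (S.1) to $R_n$ with $c=\alpha/2$ and to $R_n^-$ with $c=1-\alpha/2$. By (S.2), this gives $\mathbb E|I(A_n)-I(A)|\to0$. The event $A$ has probability $1-\alpha$ and is independent of $\mathcal C_n$, so
$$\mathbb E\big|\mathbb P(A_n\mid\mathcal C_n)-(1-\alpha)\big|=\mathbb E\big|\mathbb E[I(A_n)-I(A)\mid\mathcal C_n]\big|\le\mathbb E|I(A_n)-I(A)|\to0.$$
This convergence in mean implies both (2) and (3). □

**Proofs of Theorem 2 and Corollary 2.** The preceding proof uses only three properties of the new case: it is independent of the training data and the forest, its error $e$ has cdf $F$, and $D\xrightarrow{P}e$. All three hold for the new case $(\boldsymbol x,m(\boldsymbol x)+e)$, the last because $D=e+m(\boldsymbol x)-\widehat m_n(\boldsymbol x)$. Steps 1–3 therefore give (4) and (5). □

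**Proof of Corollary 3.** Replace $D,D_i,e,e_i$ by their absolute values, and replace $F$ by the cdf of $|e|$, which is also continuous. Step 1 now identifies the coverage event as $\{R_n^-<1-\alpha\}$. Step 2 is unchanged, since $|D_1|-|D|\xrightarrow{P}|e_1|-|e|$. Step 3 applies with $A=\{U<1-\alpha\}$. The case of fixed $\boldsymbol x$ follows as in the proof of Theorem 2. □
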